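# A Note on the GLS Estimator in Multivariate Regression with Autocorrelated Errors When the Number of Equations Is Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study feasible GLS in $N$ regression equations with unrestricted VAR($p$) errors when $N/T\to\gamma\in(0,1/(p+1))$. Above this range the estimator does not exist. We derive limit laws for the estimator and its Wald statistics, with explicit centering and scale for the test of zero intercepts. Chi-squared critical values can give asymptotic size one. A version calibrated by sign changes keeps its level and detects alternatives at the optimal rate.

## 1 Introduction

A factor pricing model is usually assessed by testing whether the intercepts in a system of time-series regressions are jointly zero. The test of Gibbons et al. (1989) is exact for independent normal errors, but it over-rejects under positive autocorrelation. Building on Nagakura (2024), Moriya and Noda (2025) fit a VAR($p$) to the residuals and form Prais–Winsten (PW) and Cochrane–Orcutt (CO) feasible GLS estimators. They prove that the estimators are asymptotically normal and that the Wald statistics are asymptotically chi-squared.

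Their theory holds the number of equations $N$ fixed, and their simulations show that this matters. With $N=25$, $T=200$ and serially independent errors, the 5% PW test rejects a true null in 53.5% of the replications. Moriya and Noda (2026) weaken the exogeneity conditions and add a bootstrap, again for fixed $N$.

Several studies let $N$ grow with $T$. Bai and Saranadasa (1996) and Pan and Zhou (2011) obtain the law of Hotelling's statistic in proportional dimension for independent observations. Tests for dependent data, such as those of Ayyala et al. (2017) and Ma et al. (2024), avoid inverting an unrestricted long-run covariance matrix. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) analyze cointegration tests in large VARs. Frequency-domain fixed-point equations related to ours appear in Loubaton and Mestre (2020) and Lahiry and Tieplova (2026). To our knowledge, no limit law is available for GLS statistics based on an unrestricted fitted VAR of dimension proportional to $T$.

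In this paper, we extend Theorems 2 and 3 of Moriya and Noda (2025) to $N/T\to\gamma\in(0,1/(p+1))$, without sparsity. The fitted VAR is inconsistent in this regime, but we show that it remains stable and that the estimators and Wald statistics are asymptotically normal. Our main result, Theorem 3, gives the law of the intercept statistic explicitly, under the null and local alternatives, for innovations that may be skewed. We also give a feasible test of general linear restrictions.

These results have a price. We take $p$ as known, and our limit laws need stronger conditions on the innovations than the four moments used for fixed $N$. The explicit constants are obtained for common, centered regressors.

Section 2 states the results, Section 3 compares them with published simulations, and Section 4 concludes. The proofs are in the Appendix.

## 2 Model and Test

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The constants $c,C>0$ do not depend on $T$. The symbol $\int$ denotes the average over $\omega\in[-\pi,\pi]$.

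### 2.1 The Model

Let $Y_{i,t}=\alpha_i+x_{i,t}'\beta_i+e_{i,t}$ for $i\le N$ and $t\le T$, where $x_{i,t}\in\mathbb R^k$. Stacking the equations gives
$$
Y_t=Z_t\kappa_0+e_t,\qquad e_t=\Phi_1e_{t-1}+\dots+\Phi_pe_{t-p}+\varepsilon_t ,
$$
where $\kappa_0=(\alpha_0',\beta_0')'$ and $Z_t=[I_N,\operatorname{diag}(x_{1,t}',\dots,x_{N,t}')]$. Put $A(z)=I_N-\sum_j\Phi_jz^j$. Let $Z$ and $e$ stack the $Z_t$ and the $e_t$. All parameters may depend on $T$.

**Assumption 1.** The integers $p\ge1$ and $k$ are fixed, and $\gamma_T=N/T\to\gamma\in(0,1/(p+1))$. The VAR is stable, and $e_t=\sum_{j\ge0}\Psi_j\varepsilon_{t-j}$ with $\|\Psi_j\|\le C\rho^j$ for a fixed $\rho<1$.

**Assumption 2.** We have $\varepsilon_t=\Omega^{1/2}\eta_t$ with $cI\le\Omega\le CI$. The $\eta_{i,t}$ are independent, with mean zero, variance one and densities bounded by $C$. Their moments of each order are uniformly bounded.

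**Assumption 3.** The regressors are independent of the errors, and we condition on them. They satisfy $\max_{i,t}|x_{i,t}|=o(\sqrt T)$. For each $i$, the sample second-moment matrix of $(1,x_{i,t}')'$ has its eigenvalues in $[c,C]$.

We call the regressors *common* if $x_{i,t}=x_t$ for all $i$, and *centered* if their sample mean is $o(T^{-1/4})$. With common regressors, the estimators below are equivariant under nonsingular linear transformations of $Y_t$. The assumptions then need only hold after such a transformation, so $\Omega$ may, for example, be equicorrelated.

### 2.2 The Prais–Winsten and Cochrane–Orcutt FGLS Estimators

Let $\xi_t=(e_t',\dots,e_{t-p}')'$. Define $\hat\xi_t$, $\tilde Y_t$ and $\tilde Z_t$ by stacking the OLS residuals $\hat e_t$, the $Y_t$ and the $Z_t$ in the same way. For a matrix $\Gamma$ of order $(p+1)N$, put $[\Gamma]_0^{-1}=\Gamma^{-1}$. Let $[\Gamma]_1^{-1}$ be the inverse of its lower right $pN\times pN$ block, bordered by zeros.

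With $\hat\Gamma=(T-p)^{-1}\sum_{t>p}\hat\xi_t\hat\xi_t'$, the least squares VAR estimates $\hat\Phi=[\hat\Phi_1,\dots,\hat\Phi_p]$ and $\hat\Omega$ satisfy
$$
\hat\Theta:=[I,-\hat\Phi]'\hat\Omega^{-1}[I,-\hat\Phi]=[\hat\Gamma]_0^{-1}-[\hat\Gamma]_1^{-1}. \tag{1}
$$
The matrix $\hat\Gamma$ is singular if $(p+1)N>T$, which explains the range of $\gamma$. The CO estimator is
$$
\hat\kappa=\hat M^{-1}\frac1T\sum_{t>p}\tilde Z_t'\hat\Theta\tilde Y_t,\qquad \hat M=\frac1T\sum_{t>p}\tilde Z_t'\hat\Theta\tilde Z_t. \tag{2}
$$
The PW estimator adds $\sum_{t\le p}Z_t'\hat\Gamma_e^{-1}Y_t$ and $\sum_{t\le p}Z_t'\hat\Gamma_e^{-1}Z_t$ to the two sums. Here
$$
\hat\Gamma_e=\int\{\hat A(e^{\mathrm i\omega})^*\hat\Omega^{-1}\hat A(e^{\mathrm i\omega})\}^{-1}
$$
is the variance of the fitted VAR. For $p=1$ this is the matrix used by Moriya and Noda (2025). For $p>1$ their closed form omits cross-lag terms, and we use the variance itself. Theorems 1–3 hold for both estimators.

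**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) If the errors are Gaussian or the regressors are common, then $\sup_{|z|\le1}\|\hat A(z)^{-1}\|\le C$ with probability tending to one.*

*(ii) If the errors are Gaussian, there are nonrandom matrices $V_T$ with $T\{Z'\operatorname{Var}(e)^{-1}Z\}^{-1}\le V_T\le CI$ such that*
$$
\sup_{|h|=1}d_{TV}\big(\sqrt T\,h'(\hat\kappa-\kappa_0),\ \mathcal N(0,h'V_Th)\big)=O(T^{-1/2}).
$$

**Proof.** See Appendices A.2 and A.3.

### 2.3 Wald Tests

Consider $H_0:R\kappa_0=r_0$, where $R$ has $r$ rows. Without loss of generality, $RR'=I_r$. The Wald statistic is
$$
\mathcal W=T(R\hat\kappa-r_0)'(R\hat M^{-1}R')^{-1}(R\hat\kappa-r_0).
$$
We distinguish two cases. In *Case G* the errors are Gaussian. In *Case C* the regressors are common and $r\ge cT$.

**Theorem 2.** *Let Assumptions 1–3 and $H_0$ hold, with $r\to\infty$. In Cases G and C there are nonrandom $m_T=O(r)$ and $s_T^2\asymp r$ such that $(\mathcal W-m_T)/s_T\overset d\to\mathcal N(0,1)$.*

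**Proof.** See Appendix A.3.

We now compute the constants for the hypothesis $\alpha_0=0$. Let $f(\omega)=A(e^{-\mathrm i\omega})^{-1}\Omega A(e^{-\mathrm i\omega})^{-*}$. Let $F(\omega)$ have blocks $e^{-\mathrm i(j-l)\omega}f(\omega)$ for $0\le j,l\le p$, so that $\mathbb E\,\xi_t\xi_s'=\int Fe^{\mathrm i(t-s)\omega}$. For $a,b\in\{0,1\}$, consider the equations
$$
Q_a=\Big[\int w_aF\Big]_a^{-1},\qquad w_a(\omega)=\frac1{1+T^{-1}\operatorname{tr}\{Q_aF(\omega)\}}, \tag{3}
$$
$$
L_{ab}=Q_a\Big\{F(0)+\frac1T\int w_aw_b\operatorname{tr}(L_{ab}F)\,F\Big\}Q_b. \tag{4}
$$
With $J=\iota_{p+1}\otimes I_N$, where $\iota$ denotes a vector of ones, define
$$
B_T=J'(Q_0-Q_1)J,\qquad \mu_T=\operatorname{tr}\{B_Tf(0)\},\qquad \sigma_T^2=2\sum_{a,b}(-1)^{a+b}\operatorname{tr}\{L_{ab}F(0)\}.
$$

**Theorem 3.** *Let Assumptions 1–3 hold with common, centered regressors. For large $T$, equations (3) and (4) have a unique solution with $Q_0,Q_1\ge0$, and $\sigma_T^2\asymp T$. If $T|\alpha_0|^2=O(\sqrt N)$, the Wald statistic for $\alpha_0=0$ satisfies*
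$$
\frac{\mathcal W-\mu_T-T\alpha_0'B_T\alpha_0}{\sigma_T}\overset d\to\mathcal N(0,1).
$$

**Proof.** See Appendix A.4.

The skewness and kurtosis of the innovations do not enter the limit. For serially independent errors the constants have closed forms.

**Corollary 1.** *In Theorem 3, let $\Phi_1=\dots=\Phi_p=0$ and put $b_j=(1-j\gamma_T)^{-1}$. Then $B_T=b_pb_{p+1}\Omega^{-1}$, $\mu_T=Nb_pb_{p+1}$, and*
$$
\sigma_T^2=2N\Big\{(p+1)b_{p+1}^3-pb_p^3+2(b_{p+1}-b_p)^2\sum_{j=1}^pjb_j\Big\}.
$$
*In particular, the test with $\chi_N^2$ critical values rejects a true null with probability tending to one.*

In general the constants depend on the unknown VAR. To avoid estimating them, we adapt the sign-change test of Canay et al. (2017), using the evenness of estimated GLS weights noted by Kakwani (1967). The test has four steps.

1. Fix $m\ge2$ and cut the sample into $m$ segments of length $\lfloor T/m\rfloor$. Discard the first $\ell=\lceil\log^2T\rceil$ observations of each segment, leaving $m$ blocks of length $n$.
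2. Run OLS within each block, and set $\hat e_t=0$ outside the blocks. Compute $\hat\Theta$ from (1), using the pooled Yule–Walker matrix $\hat\Gamma=T^{-1}\sum_{t=1}^{T+p}\hat\xi_t\hat\xi_t'$.
3. With this $\hat\Theta$, apply (2) within block $j$, with divisor $n$, to obtain $\hat\kappa_j$ and $\hat M_j$. Let $\hat M$ be the average of the $\hat M_j$, and put
$$
\hat C=(R\hat M^{-1}R')^{-1/2},\qquad u_j=\sqrt n\,\hat C(R\hat\kappa_j-r_0).
$$
4. For $s\in\{-1,1\}^m$, let $\mathcal W(s)=m^{-1}|\sum_js_ju_j|^2$. Reject at level $\nu$ if at most $2^m\nu$ sign vectors satisfy $\mathcal W(s)\ge\mathcal W(\iota_m)$. Do not reject if a required inverse fails to exist.

Because the weights are pooled, the blocks may be shorter than $N$. For this test, Assumption 3 and centering are understood to hold within each block.

**Theorem 4.** *Let Assumptions 1 and 3 hold. In (ii)–(iv), let Assumption 2 hold as well.*

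*(i) Suppose that the $\varepsilon_t$ are independent and symmetric about zero, with $\mathbb E|\varepsilon_t|\le T^C$ and $d_{TV}(\varepsilon_t+v,\varepsilon_t)\le T^C|v|$ for all $v$. Then, for every $R$, the null rejection probability is at most $\nu+O(T^{-q})$ for every $q$.*

*(ii) In Case C, without symmetry, the null rejection probability tends to $\lfloor2^{m-1}\nu\rfloor/2^{m-1}$.*

*(iii) In Cases G and C, the power tends to one if $2^{m-1}\nu\ge1$ and $T|R\kappa_0-r_0|^2/\sqrt r\to\infty$.*

*(iv) In the setting of Theorem 3, let $T\alpha_0'B_T\alpha_0/\sigma_T\to\Delta$. As $T\to\infty$ and then $m\to\infty$, the power tends to $P\{\mathcal N(\Delta,1)>z_{1-\nu}\}$, where $z_{1-\nu}$ is the standard normal quantile.*

**Proof.** See Appendix A.5.

Part (i) covers multivariate $t$ innovations with time-varying scale. Part (ii) covers the intercept test when the factors have nonzero means. The rate in (iii) is the detection boundary for an $r$-dimensional Gaussian mean (Ingster and Suslina, 2003), so it cannot be improved even if $\Phi$ and $\Omega$ are known. The limit in (iv) is the power of the full-sample Wald test with the infeasible critical value $\mu_T+z_{1-\nu}\sigma_T$.

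## 3 Comparison with Simulation Evidence

We report no new simulations. Table 1 evaluates Corollary 1 at $N=25$ and $p=1$, using the 5% chi-squared critical value 37.65. The last two columns are from Table 1 of Moriya and Noda (2025), for three factors and a lag order chosen by BIC. The limit law accounts for most of the reported distortion.

**Table 1.** Null rejection rates of the nominal 5% chi-squared test.

| $T$ | $\mu_T$ | $\sigma_T$ | Corollary 1 | Reported PW | Reported CO |
|---|---|---|---|---|---|
| 200 | 38.1 | 12.9 | 0.51 | 0.535 | 0.539 |
| 400 | 30.5 | 9.4 | 0.22 | 0.238 | 0.232 |
| 800 | 27.5 | 8.2 | 0.11 | 0.122 | 0.122 |
| 1600 | 26.2 | 7.6 | 0.07 | 0.070 | 0.068 |
| 3200 | 25.6 | 7.3 | 0.05 | 0.065 | 0.066 |

For $p=1$ and $\Phi_1=\phi I$, substitution in (3) gives
$$
Q_0=\begin{pmatrix}x&-y\\-y&x\end{pmatrix}\otimes\Omega^{-1},\qquad Q_1=\begin{pmatrix}0&0\\0&q\end{pmatrix}\otimes\Omega^{-1},\qquad \frac{\mu_T}N=\frac{2x-2y-q}{(1-\phi)^2}.
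$$
Here $y=\phi/(1-\gamma_T)$, $x$ is the larger root of $(1-2\gamma_T)x^2-(1+\phi^2)x+y^2=0$, and $q>0$ solves $q^2=(1+\phi^2+\gamma_Tq)^2-4\phi^2$. At $\gamma_T=1/8$, the ratio $\mu_T/N$ is 1.52 for $\phi=0$ and 1.88 for $\phi=0.3$. Hence no correction that depends only on $(N,T,p)$ can center the statistic.

## 4 Conclusion

When the number of equations is proportional to the sample size, estimating the VAR changes the first-order behavior of GLS Wald statistics. We have derived the resulting limit laws for all $0<\gamma<1/(p+1)$ and given a feasible test for the same range. Explicit constants for uncentered regressors, and a theory for data-dependent $p$, remain open.

## Appendix

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Matrix $O(\cdot)$ terms refer to the operator norm. Let $E$ and $\hat E$ be the $T\times N$ matrices of errors and residuals.

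We treat the full-sample statistics as the case $m=1$, $n=T$, so that $\mathcal W=|u_1|^2$. We use the divisor $T$ in $\hat\Gamma$ throughout, which only multiplies $\mathcal W$ by $1+O(1/T)$. Thus $\hat\Gamma=X'X$, where $X$ has $T+p$ rows, equal to $\hat\xi_t'/\sqrt T$ at the times used and to zero otherwise.

An event is *typical* if its probability is $1-O(e^{-cT})$ for Gaussian errors and $1-o(1)$ for common regressors.

### A.1 Two general tools

A sequence of maps of a matrix argument is *regular* if the maps and their derivatives of each order are bounded, uniformly in $T$ and in the argument, along directions of operator norm at most one. It is *F-regular* if this holds along directions of Frobenius norm at most one. Values are measured by $|\cdot|$ or $\|\cdot\|$.

Let $\psi\in C_c^\infty(\mathbb R)$. By Fourier inversion and Duhamel's formula, the $q$th derivative of $H\mapsto\psi(H)$ on Hermitian matrices has operator norm at most $C\prod_j\|H_j\|$. Its Frobenius norm is at most $C\|H_1\|_F\prod_{j>1}\|H_j\|$.

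Inverses and square roots of well-conditioned positive matrices therefore have regular extensions. So does the identity map on $\{\|H\|\le C\}$: applying an odd $\psi$ to the Hermitian dilation gives a clipping map $H\mapsto H\chi(H^*H)$. A general inverse is extended through $H^{-1}=H^*(HH^*)^{-1}$. Expectations below refer to these extensions.

Dropping the innovations dated $t\le-T$ changes $E$ by an amount that is exponentially small in every $L^q$. The remaining linear map from the $2T\times N$ array $\eta$ to $E$ is bounded in operator norm. Regular functions of $E/\sqrt T$ may thus be treated as regular functions of $\eta/\sqrt T$.

Index the entries of $\eta$ by $i$, and let $\varkappa_{q,i}$ be their cumulants. Let $\eta^G$ be an independent standard Gaussian array. The next proof uses the interpolation method of Lytova and Pastur (2009).

**Lemma 1.** *Let $g$ be real and regular, and put $S(\eta)=\sqrt T g(\eta/\sqrt T)$.*

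*(a) We have $g(\eta/\sqrt T)=\mathbb E\,g(\eta^G/\sqrt T)+O(T^{-1/3})$ in $L^2$.*

*(b) If $g$ is even and $\upsilon_T=\sum_i\varkappa_{4,i}\{\mathbb E\,\partial_i^2S(\eta^G)\}^2$, then for each real $\theta$,*
$$
\mathbb E\,e^{\mathrm i\theta S(\eta)}=e^{-\theta^2\upsilon_T/8}\,\mathbb E\,e^{\mathrm i\theta S(\eta^G)}+o(1).
$$

**Proof.** Split the matrix units $\mathsf e_i$ into $2T$ cyclic diagonals. Any $\pm1$ combination of the units on one diagonal has operator norm one. For fixed signs $w_i$ and independent random signs $s_i^{(j)}$, summing over one diagonal gives
$$
\sum_iw_ig^{(q)}[\mathsf e_i,\dots,\mathsf e_i]=\mathbb E_s\,g^{(q)}\Big[\sum_iw_is_i^{(2)}\cdots s_i^{(q)}\mathsf e_i,\ \sum_is_i^{(2)}\mathsf e_i,\dots,\sum_is_i^{(q)}\mathsf e_i\Big]=O(1).
$$
Write $S_q=\partial_i^qS$, suppressing $i$. Together with regularity, this yields
$$
\sum_iS_1^2\le C,\quad \max_i|S_q|\le CT^{(1-q)/2},\quad\sum_i|S_q|\le CT^{(3-q)/2},\quad\sum_iS_q^2\le CT^{2-q}. \tag{5}
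$$
The same bounds apply to directional derivatives of $g$. Hence $\sum_iS_3$, $\sum_iS_1S_2$, $\sum_iS_2^2$ and $\sum_iS_1^4$ are regular functions of $\eta/\sqrt T$, also when bounded weights are inserted.

By Taylor's formula, changing entry $i$ by $y$ leaves $|S_q|$ bounded by $C(1+y^2)S_q^*$, where
$$
S_q^*=|S_q|+|S_{q+1}|+T^{-(q+1)/2}.
$$
The $S_q^*$ obey the same sum-of-squares bounds as the $S_q$. Every moment of $\bar\eta=1+\max_i|\eta_i|$ is $O(T^\epsilon)$ for each $\epsilon>0$.

Put $\eta(s)=\sqrt s\,\eta+\sqrt{1-s}\,\eta^G$. For smooth $H$, the cumulant expansion gives
$$
\frac d{ds}\mathbb EH(\eta(s))=\sum_i\sum_{q=3}^5\frac{\varkappa_{q,i}s^{q/2-1}}{2(q-1)!}\mathbb E\,\partial_i^qH+O\Big(\sum_i\mathbb E\,\bar\eta^6\sup_{|y|\le2\bar\eta}|\partial_i^6H(\eta(s)+y\mathsf e_i)|\Big). \tag{6}
$$

For (a), take $H=S/\sqrt T$. By (5), the two means differ by $O(T^{-1/2})$. The Efron–Stein inequality and $\sum_i(S_1^*)^2\le C$ give $\operatorname{Var}S=O(T^\epsilon)$. This proves (a). Only moment bounds were used, so (a) also holds for $\eta(s)$, uniformly in $s$.

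For (b), each $S_1$ is odd and $CT^{-1/2}$-Lipschitz. Gaussian concentration gives $\mathbb E\sum_iS_1(\eta^G)^4=O(\log T/T)$. By (a), it follows that $\max_i|S_1(\eta(s))|=O(T^{-1/12})$ in $L^4$.

Now take $H=e^{\mathrm i\theta S}$. Then $\partial_i^qH/H$ is a combination of monomials in $S_1,\dots,S_q$ whose subscripts add up to $q$. In a monomial with several factors, bound two by Cauchy–Schwarz and the others by their maxima. By (5), every monomial of weight at least three has a sum over $i$ that is polynomially small in $L^2$, except $S_3$, $S_1S_2$ and $S_2^2$. The same estimate with $S_q^*$, and the bound $|S_6|\le CT^{-5/2}$, show that the remainder in (6) is $o(1)$.

The sums $\sum_i\varkappa_{3,i}S_3$ and $\sum_i\varkappa_{3,i}S_1S_2$ are odd and regular, so they tend to zero by (a). Also by (a), $\sum_i\varkappa_{4,i}S_2^2$ is asymptotically equal to its Gaussian mean. That mean is $\upsilon_T+O(1/T)$, because the Poincaré inequality gives
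$$
\sum_i\operatorname{Var}S_2(\eta^G)\le T^{-2}\,\mathbb E\sum_i\|g^{(3)}[\mathsf e_i,\mathsf e_i,\cdot]\|_F^2=O(1/T).
$$
For the last step, note that on each diagonal the sum of squares equals the average over signs $w_i$ of $\|\sum_iw_ig^{(3)}[\mathsf e_i,\mathsf e_i,\cdot]\|_F^2$, which is $O(1)$.

Thus (6) becomes $\frac d{ds}\mathbb EH=-\frac14s\theta^2\upsilon_T\mathbb EH+o(1)$. Since $\upsilon_T=O(1)$, integration proves (b). ∎

The second tool is a form of the Gaussian resolvent method (Pastur and Shcherbina, 2011).

**Lemma 2.** *Let $H=H_0+W$ be square of order $O(T)$. Suppose that $H_0$ is nonrandom and bounded, and that $W$ is centered Gaussian, possibly complex, with $\|\operatorname{Var}(\operatorname{vec}W)\|\le C/T$. Let $G=G(W)$ be bounded, Lipschitz in Frobenius norm, and equal to $H^{-1}$ on an open event of probability $1-O(e^{-cT})$.*

*For bounded nonrandom $D$, put $K=GDG$. Write $\bar G=\mathbb EG$, $\bar K=\mathbb EK$ and $\mathcal S[B]=\mathbb E\,WBW$, with $B$ held fixed. Then*
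$$
\bar G^{-1}=H_0-\mathcal S[\bar G]+O(1/T),\qquad \bar K=\bar G(D+\mathcal S[\bar K])\bar G+O(1/T).
$$

**Proof.** Apply Gaussian integration by parts to $HG=I$ and $HK=DG$. Up to exponentially small terms,
$$
H_0\bar G-\mathbb E\,\mathcal S[G]G=I,\qquad H_0\bar K-\mathbb E\,\mathcal S[G]K-\mathbb E\,\mathcal S[K]G=D\bar G.
$$
For a unit vector $h$, entry $b$ of $h'\mathcal S[K]$ is $\sum_{i,j}K_{ij}c_{ijb}$, where $c_{ijb}=\mathbb E(W'h)_iW_{jb}$. For each $i$ we have $\sum_{j,b}|c_{ijb}|^2\le C/T^2$. The Poincaré inequality therefore gives
$$
\mathbb E|h'\mathcal S[K-\bar K]|^2\le CT^{-1}\sum_{i,j,b}|c_{ijb}|^2=O(T^{-2}),
$$
and the same holds for $G$. Hence the expectations of products factor with error $O(1/T)$, and both claims follow. ∎

### A.2 The fitted VAR

The lemmas in this subsection cover both the full-sample fit and the block fit.

**Lemma 3.** *Typically $\|E\|+\|\hat E\|\le C\sqrt T$ and $cI\le\hat\Gamma\le CI$.*

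**Proof.** For Gaussian errors, the upper bounds follow from a net argument, since $E$ and $\hat E$ have bounded covariance operators. For common regressors, $\|\hat E\|\le\|E\|$. Moreover, $\mathbb E\|\eta\|\le C\sqrt T$ under bounded fourth moments (Latała, 2005), and $\operatorname{Var}\|\eta\|=O(T^\epsilon)$ by the Efron–Stein inequality for convex Lipschitz functions.

For the lower bound, write $\hat e=Pe$. The projector $P$ acts equation by equation and annihilates $O(\ell)$ dimensions in each. For a unit vector $h=(h_0',\dots,h_p')'$, define $(L_he)_t=\sum_jh_j'e_{t-j}$ for $p<t\le T$.

The matrix $L_hL_h'$ is Toeplitz, and its symbol is a nonnegative trigonometric polynomial of degree at most $p$ with mean one. By the Fejér–Riesz theorem, the symbol equals $|\pi(e^{\mathrm i\omega})|^2$ for a polynomial $\pi$ with no zeros in the open unit disc. Then $|\pi(0)|\ge2^{-p}$. The filter matrix of $\pi$ contains a square triangular submatrix with diagonal $\pi(0)$, so $\det L_hL_h'\ge4^{-pT}$.

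Fix $\epsilon>0$ with $(p+1)N\le(1-2\epsilon)T$ for large $T$. Since $\|L_h\|\le C$, at least $(1-\epsilon/2)T$ singular values of $L_h$ exceed a constant $c(\epsilon)$. Next, choose an orthonormal basis of $\ker P$ in which each vector is supported on one equation. Summing over this basis gives $\|L_h(I-P)\|_F^2=O(\ell)$. Thus $L_hP$ has at least $(1-\epsilon)T$ singular values above $c$.

Condition on the innovations dated $t\le0$. The affine map from the remaining $\eta_t$ to $e$ has a bounded inverse. By Rudelson and Vershynin (2015, Theorem 1.1), a $d$-dimensional orthogonal projection of independent variables with bounded densities has density at most $C^d$. Hence, for small $\tau$,
$$
P(|Xh|\le2\tau)\le(C\tau)^{(1-\epsilon)T}.
$$
The unit sphere has a $\tau/C$-net with at most $(C/\tau)^{(1-2\epsilon)T}$ points. A union bound with a small fixed $\tau$ completes the proof. ∎

**Lemma 4.** *Typically $\sup_{|z|\le1}\|\hat A(z)^{-1}\|\le C$.*

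**Proof.** Let $v_t=T^{-1/2}(\hat e_{t-1}',\dots,\hat e_{t-p}')'$. Let $V$ have rows $v_t'$ for the times used in $\hat\Gamma$, followed by the row $v'$ for the next time. Put $D=I-z\mathsf S$, where $(\mathsf Sy)_t=y_{t+1}$ and the last row of $\mathsf S$ is zero. The fitted companion matrix $\hat{\mathbf A}$ satisfies
$$
(V'V-vv')(I-z\hat{\mathbf A}')=\Lambda-vv',\qquad\Lambda=V'DV.
$$
Since $\hat A(z)^{-1}$ is a block of $(I-z\hat{\mathbf A})^{-1}$, it suffices to bound $(\Lambda-vv')^{-1}$.

For $|z|=1$ we have $\operatorname{Re}y^*Dy\ge\frac12\sum_t|y_t-zy_{t+1}|^2$. If $y=Vh$, then $y_t-zy_{t+1}=T^{-1/2}\hat\xi_t'\{(0,h)-z(h,0)\}$, and the vector in braces has norm at least $c|h|$. By Lemma 3, the Hermitian part of $\Lambda$ is at least $cI$. By convexity, this holds for all $|z|\le1$. For the block fit $v=0$, so that case is complete.

For the least squares fit, the Sherman–Morrison formula reduces the claim to a lower bound on $|\varphi(z)|$, where $\varphi(z)=1-v'\Lambda^{-1}v$. The extension of $\varphi$ is Lipschitz in $z$ and F-regular in $E/\sqrt T$, and it is regular for common regressors. By Gaussian concentration, Lemma 1(a) and a finite net in $z$, it suffices to bound the Gaussian mean $\bar\varphi(z)$ away from zero. Suppose instead that $\bar\varphi(z_T)\to0$ and $z_T\to z$ along a subsequence.

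Apply Lemma 2 to $\begin{pmatrix}I&DV\\V'&0\end{pmatrix}$. By the symmetry $V\mapsto-V$, its mean inverse is $\operatorname{diag}(\bar P,-\bar Q)$, where $\bar Q=\mathbb E\Lambda^{-1}$ and $\bar P=I-\mathbb E\,DV\Lambda^{-1}V'$. With $\mathsf T=\mathbb E\,V\bar QV'$, we obtain $(I+D\mathsf T)\bar P=I+O(1/T)$.

Relabel time so that the last row has index $0$, and let $y$ be the last column of $\bar P$. Then $|y|\le C$ and
$$
y_0=\bar\varphi(z_T)+o(1)\to0,\qquad(\mathsf Ty)_0\to1,\qquad y_t+(\mathsf Ty)_t-z(\mathsf Ty)_{t+1}\to0\quad(t<0). \tag{7}
$$

We next show that replacing residuals by errors changes each row of $\mathsf T$ by $o(1)$ in Euclidean norm. Write $V=V^\circ+V^1$, where $V^\circ$ is built from the errors. Then $V^1$ is a linear function of $b=U'e$, where $U$ is an orthonormal basis for the columns of $Z$. By Assumption 3, the time blocks of $U$ satisfy $\max_t\|U_t\|\to0$. Consequently $\|\operatorname{Cov}(e_t,b)\|\to0$, while $cI\le\operatorname{Var}b\le CI$. It follows that $\mathbb E|v_t^1|^2\to0$ and $\mathbb E|\mathbb E(v_t^\circ\mid b)|^2\to0$. The change in row $t$ is
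$$
\mathbb E\,v_t^{1\prime}\bar QV'+\mathbb E\{\mathbb E(v_t^\circ\mid b)'\bar QV^{1\prime}\},
$$
which is $o(1)$ because $\mathbb E\|V\|^2+\mathbb E\|V^1\|^2=O(1)$.

The matrix $\mathbb E\,V^\circ\bar QV^{\circ\prime}$ is Toeplitz with symbol $\delta_T=T^{-1}\operatorname{tr}(\bar QF_1)$, where $F_1$ is the lower right block of $F$. Its Fourier coefficients decay exponentially, uniformly in $T$. Also $\operatorname{Re}\delta_T\ge c$, since the Hermitian part of $\bar Q$ is at least $cI$.

Pass to a subsequence along which $\delta_T\to\delta$ uniformly and $y\to y^*$ weakly in $\ell^2$. By (7), $y^*$ is nonzero and is supported on $t<0$. It is annihilated by the half-line Toeplitz operator with symbol
$$
1+(1-ze^{-\mathrm i\omega})\delta(\omega).
$$
The first factor in the product has nonnegative real part and the second has positive real part. The symbol therefore avoids $(-\infty,0]$. A Toeplitz operator whose symbol is continuous, nonvanishing and of winding number zero is invertible (Böttcher and Silbermann, 1999, Chapter 1). This is a contradiction. ∎

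Lemma 4 proves Theorem 1(i).

**Lemma 5.** *Typically $cI\le\hat M_j\le CI$, and $\hat\Theta$, $\hat C$ and $g_j=\hat\kappa_j-\kappa_0$ coincide with F-regular maps of $E/\sqrt T$. The first two maps are even and the last is odd. For common regressors, the maps are regular.*

**Proof.** Extend the sequence $Z_t\kappa$ by zero outside block $j$. By Lemmas 3 and 4 and Parseval's identity, applying the filter $\hat\Omega^{-1/2}\hat A$ gives a sequence with squared norm of exact order $n|\kappa|^2$. The $2p$ boundary terms omitted from $n\kappa'\hat M_j\kappa$ are $o(T)|\kappa|^2$, and so are the added PW terms. This proves the first claim.

Now $g_j=\hat M_j^{-1}\mathsf s_j$, where the score is $\mathsf s_j=n^{-1}\sum_t\tilde Z_t'\hat\Theta\xi_t$. The score is bilinear in $(\hat\Theta,E)$, and
$$
|\mathsf s_j|\le CT^{-1/2}\min\{\|\hat\Theta\|\|E\|_F,\ \|\hat\Theta\|_F\|E\|\}.
$$
For common regressors, we also have $|\mathsf s_j|\le CT^{-1/2}\|\hat\Theta\|\|E\|$. The PW term obeys the same bounds with $\hat\Gamma_e^{-1}$ in place of $\hat\Theta$.

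Clip $E/\sqrt T$ and $\hat E/\sqrt T$, and extend all inverses and square roots as in A.1. This settles the case of common regressors.

For general regressors, the extended score is odd, and its derivatives of positive order are bounded along Frobenius directions. It has $O(T)$ coordinates. Under Gaussian errors, the Poincaré inequality and concentration give $|\mathsf s_j|\le C$ typically. Multiplying it by a smooth cutoff in $|\mathsf s_j|^2$ makes it F-regular. ∎

### A.3 Proofs of Theorems 1(ii) and 2

We use Theorem 2.2 of Chatterjee (2009). If $e\sim\mathcal N(0,\Sigma)$ and $S$ is a $C^2$ function of $e$ with a finite fourth moment, then
$$
d_{TV}\{S,\mathcal N(\mathbb ES,\operatorname{Var}S)\}\le\frac{2\sqrt5\,\|\Sigma\|^{3/2}(\mathbb E|\nabla S|^4)^{1/4}(\mathbb E\|\nabla^2S\|^4)^{1/4}}{\operatorname{Var}S}. \tag{8}
$$

We also use a decomposition familiar from Rothenberg (1984). Under Gaussian errors, the infeasible GLS estimator $\hat\kappa^{GLS}$ is independent of $\hat e$. The difference $\hat\kappa-\hat\kappa^{GLS}$ is unchanged when $Z\kappa$ is added to the data, so it is a function of $\hat e$. We call a second sample a *conditional copy* if it has the same $\hat e$ and an independent $\hat\kappa^{GLS}$.

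For Theorem 1(ii), take $S=\sqrt T\,h'g_1$. By Lemma 5, its mean is zero, its gradient is $O(1)$ and its Hessian is $O(T^{-1/2})$. If $S^\dagger$ is its value at a conditional copy, then
$$
\operatorname{Var}S\ge\tfrac12\mathbb E(S-S^\dagger)^2=Th'\{Z'\operatorname{Var}(e)^{-1}Z\}^{-1}h+O(e^{-cT})\ge c.
$$
The result follows from (8), with $V_T$ equal to $T\operatorname{Var}g_1$ plus an exponentially small multiple of $I$.

For Theorem 2, first let the errors be Gaussian. Write $\mathcal W=|u|^2$ with $u=\sqrt T\hat CRg_1$. The vector $u\in\mathbb R^r$ is odd and $C$-Lipschitz in $e$, so $\mathbb E|u|^4\le Cr^2$. Moreover,
$$
|\nabla\mathcal W|\le C|u|,\qquad\|\nabla^2\mathcal W\|\le C(1+|u|/\sqrt T)\le C.
$$
Thus the mean and variance of $\mathcal W$ are $O(r)$.

Given typical residuals, the unextended $u$ is Gaussian with covariance at least $cI_r$, so $|u|^2$ has conditional variance at least $cr$. The Paley–Zygmund inequality for quadratic Gaussian polynomials gives $P(|\mathcal W-\mathcal W^\dagger|\ge c\sqrt r)\ge c$. This bound carries over to the extensions, and so $\operatorname{Var}\mathcal W\ge cr$. The right side of (8) is then $O(r^{-1/2})$.

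In Case C, apply Lemma 1(b) to $S=\mathcal W/\sqrt T$. It gives asymptotic normality with the Gaussian mean and with variance $\operatorname{Var}S(\eta^G)+\upsilon_T/4$. Since $\mathbb E\,\partial_i^2S(\eta^G)=\mathbb E[\{(\eta_i^G)^2-1\}S(\eta^G)]$, Bessel's inequality gives
$$
\sum_i\{\mathbb E\,\partial_i^2S(\eta^G)\}^2\le2\operatorname{Var}S(\eta^G). \tag{9}
$$
Bounded densities imply $\varkappa_{4,i}=\operatorname{Var}(\eta_i^2)-2\ge c-2$. The variance is therefore bounded away from zero. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

Write $\hat Q_a=[\hat\Gamma]_a^{-1}$ and $\hat B=J'\hat\Theta J=\hat A(1)'\hat\Omega^{-1}\hat A(1)$.

**Lemma 6.** *For large $T$, (3) and (4) have a unique solution with $Q_0,Q_1\ge0$. For Gaussian errors and common regressors, either fit satisfies*
$$
\mathbb E\hat Q_a=Q_a+O(\ell/T),\qquad\mathbb E\,\hat Q_aF(0)\hat Q_b=L_{ab}+O(\ell/T).
$$

**Proof.** *Step 1: covariance maps.* Define $\mathcal R[B]=\mathbb E\,XBX'$ and $\mathcal R^*[D]=\mathbb E\,X'DX$. Since $\|\operatorname{Var}(\operatorname{vec}X)\|\le C/T$, the singular value decomposition gives
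$$
\|\mathcal R[B]\|\le C\|B\|_*/T,\qquad\|\mathcal R^*[D]\|\le C\|D\|_*/T. \tag{10}
$$
Let $\mathcal T(g)$ be the matrix of order $T+p$ with entries $\int ge^{\mathrm i(t-s)\omega}$. All symbols below have uniformly bounded third derivatives. For bounded matrices, write $D\approx D_1$ if $\|D-D_1\|_*=O(\ell)$.

We have $\mathcal T(g)\mathcal T(g_1)\approx\mathcal T(gg_1)$. Indeed, for monomials of degrees $j$ and $l$, the difference has nuclear norm at most $\min(|j|,|l|)$, and the Fourier coefficients are $O(|j|^{-3})$.

Let $X^\circ$ have rows $\xi_t'/\sqrt T$ for $1\le t\le T+p$. The columns of $X-X^\circ$ lie in a nonrandom space of dimension $O(\ell)$, spanned by shifted regressors and by boundary and discarded coordinates. Replacing $X$ by $X^\circ$ thus changes $\mathcal R[B]$ by a bounded matrix of rank $O(\ell)$. By (10), it changes $\mathcal R^*[D]$ by $O(\ell/T)$. Computing directly with $X^\circ$, we obtain for bounded $B$ and $D$
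$$
\mathcal R[B]\approx\mathcal T\{T^{-1}\operatorname{tr}(BF)\},\qquad\mathcal R^*[D]=\int gF+O(\ell/T)\quad\text{if }D\approx\mathcal T(g). \tag{11}
$$

*Step 2: approximate equations.* Let $X_0=X$, and let $X_1$ consist of the last $pN$ columns of $X$. Identify matrices with their zero-bordered versions. Then
$$
\begin{pmatrix}I&X_a\\X_a'&0\end{pmatrix}^{-1}=\begin{pmatrix}\hat P_a&X_a\hat Q_a\\\hat Q_aX_a'&-\hat Q_a\end{pmatrix},\qquad\hat P_a=I-X_a\hat Q_aX_a'.
$$
Apply Lemma 2 to the direct sum of the matrices for $a$ and $b$. Take for $D$ the submatrix of $F(0)$ that links their lower blocks. The mixed blocks have mean zero by the symmetry $X\mapsto-X$. With bars denoting means and $\bar L_{ab}=\mathbb E\,\hat Q_aF(0)\hat Q_b$, we obtain, up to $O(1/T)$,
$$
\bar P_a^{-1}=I+\mathcal R[\bar Q_a],\qquad\bar Q_a=\big[\mathcal R^*[\bar P_a]\big]_a^{-1},\qquad\bar L_{ab}=\bar Q_a\big\{F(0)+\mathcal R^*\big[\bar P_a\mathcal R[\bar L_{ab}]\bar P_b\big]\big\}\bar Q_b.
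$$
By (11), $\bar P_a\approx\mathcal T(\bar w_a)$ with $\bar w_a=\{1+T^{-1}\operatorname{tr}(\bar Q_aF)\}^{-1}$. Using (11) again, $\bar Q_a$ and $\bar L_{ab}$ solve (3) and (4) up to $O(\ell/T)$.

*Step 3: stability of (3).* On positive definite matrices of the relevant order, use Thompson's complete metric
$$
d(Q,\tilde Q)=\min\{t:e^{-t}Q\le\tilde Q\le e^tQ\}.
$$
On $\{e^x\le C\}$, the function $\log(1+e^x)$ has derivative at most $C/(1+C)<1$. Hence the right side of (3) is a uniform contraction on each set $\{Q\le CI\}$. This proves uniqueness.

By Lemma 3, $cI\le\bar Q_a\le CI$ on its block. The contraction moves $\bar Q_a$ by $O(\ell/T)$, so it maps the unit ball around $\bar Q_a$ into itself. It therefore has a fixed point within $O(\ell/T)$ of $\bar Q_a$.

*Step 4: stability of (4).* Put $\delta_a=T^{-1}\operatorname{tr}(Q_aF)$, so that $w_a\delta_a\le\vartheta$ for some fixed $\vartheta<1$. On the relevant block, let $\|L\|_{ab}=\|Q_a^{-1/2}LQ_b^{-1/2}\|$. Since $F\ge0$,
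$$
T^{-1}|\operatorname{tr}(LF)|\le\|L\|_{ab}\sqrt{\delta_a\delta_b},\qquad Q_a^{1/2}\Big(\int w_a^2\delta_aF\Big)Q_a^{1/2}\le\vartheta I.
$$
By Cauchy–Schwarz, the linear part of (4) has norm at most $\vartheta$ for $\|\cdot\|_{ab}$. Its solution is thus unique and lies within $O(\ell/T)$ of $\bar L_{ab}$. ∎

Note that $F(0)=Jf(0)J'$. Under Gaussian errors, the two traces below have variance $O(1)$ by the Poincaré inequality. Lemma 6 therefore gives
$$
\mathbb E\hat B=B_T+o(1),\quad\operatorname{tr}\{\hat Bf(0)\}=\mu_T+O_p(\ell),\quad2\operatorname{tr}[\{\hat Bf(0)\}^2]=\sigma_T^2+O_p(\ell). \tag{12}
$$
Since typically $cI\le\hat B\le CI$, we have $\sigma_T^2\asymp T$. Theorem 3 is now the case $m=1$ of the next lemma.

**Lemma 7.** *Under the conditions of Theorem 3 and for fixed $m$, the variables*
$$
\big(u_j'u_l-\mu_T1_{\{j=l\}}-n\alpha_0'B_T\alpha_0\big)/\sigma_T,\qquad j\le l,
$$
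*converge jointly to independent centered normals. The variance is $1$ if $j=l$ and $1/2$ otherwise.*

**Proof.** *Step 1: Gaussian errors and $\alpha_0=0$.* Let $\zeta_j$ be $n^{-1/2}$ times the sum of the errors in block $j$. Stack these vectors as $\zeta=U'e$, where $U'U=I$. Let $e^c$ collect the errors demeaned within blocks, and put $\mathcal F=\sigma(e^c)$. The autocovariances decay exponentially, so
$$
\operatorname{Var}(e)U=U\{I_m\otimes f(0)\}+O(T^{-1/2}),\qquad\operatorname{Var}\zeta=I_m\otimes f(0)+O(1/T).
$$
Demeaning annihilates $U$, and hence $\operatorname{Cov}(e^c,\zeta)=O(T^{-1/2})$. The matrix $\operatorname{Var}e^c$ is bounded below on its range, so $\mathbb E(\zeta\mid\mathcal F)$ has covariance $O(1/T)$ and norm $O_p(1)$. The vector $\zeta^\circ=\zeta-\mathbb E(\zeta\mid\mathcal F)$ is independent of $\mathcal F$ and has covariance $\Sigma^\circ=I_m\otimes f(0)+O(1/T)$.

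The intercept block of $\hat M_j$ is $\hat B+O(1/T)$. By centering, its off-diagonal block is $o(T^{-1/4})$. The same is then true of the off-diagonal block of $\hat M_j^{-1}$. Moreover, $\hat C^2=\hat B+o(T^{-1/2})$ by the Schur complement formula. All these matrices are $\mathcal F$-measurable.

The block mean of the errors is fitted exactly by the intercept. The remaining estimation error is $\hat M_j^{-1}$ times the score computed from $e^c$. After multiplication by $\sqrt n$, the slope part of that score is $O_p(\sqrt T)$. Its intercept part is $O_p(1)$, because only $O(p)$ boundary terms survive the summation. Hence
$$
\sqrt n\,\hat\alpha_j=\zeta_j^\circ+\varrho_j,
$$
where $\varrho_j$ is $\mathcal F$-measurable and $|\varrho_j|=o_p(T^{1/4})$. By independence, the cross terms $\zeta_j^{\circ\prime}\hat B\varrho_l$ are $o_p(T^{1/4})$. It follows that
$$
u_j'u_l=\zeta_j^{\circ\prime}\hat B\zeta_l^\circ+o_p(\sqrt T). \tag{13}
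$$

Fix a nonzero symmetric $m\times m$ matrix $\theta$. Given $\mathcal F$, the Gaussian quadratic form $\zeta^{\circ\prime}(\theta\otimes\hat B)\zeta^\circ$ has bounded eigenvalues. Its mean is $\operatorname{tr}\theta\,\operatorname{tr}\{\hat Bf(0)\}+O(1)$, and its variance is $2\operatorname{tr}(\theta^2)\operatorname{tr}[\{\hat Bf(0)\}^2]+O(1)$. Lyapunov's theorem and (12) give the claim.

*Step 2: general innovations and $\alpha_0=0$.* Apply Lemma 1(b) to $S=T^{-1/2}\sum_{j,l}\theta_{jl}u_j'u_l$. We must show that $\upsilon_T\to0$. Under Gaussian errors, put
$$
S^\circ=T^{-1/2}\big[\zeta^{\circ\prime}(\theta\otimes\hat B)\zeta^\circ-\operatorname{tr}\{(\theta\otimes\hat B)\Sigma^\circ\}\big].
$$
Both $S-\mathbb ES$ and $S^\circ$ are bounded in $L^4$. Thus (12) and (13) imply $\operatorname{Var}(S-S^\circ)\to0$. By (9), we may replace $S$ by $S^\circ$ in $\upsilon_T$.

The matrix $\hat B$ and its derivatives are $\mathcal F$-measurable. The terms of $\partial_i^2S^\circ$ that contain derivatives of $\hat B$ therefore have mean zero, and
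$$
\mathbb E\,\partial_i^2S^\circ=2T^{-1/2}(\partial_i\zeta^\circ)'(\theta\otimes\mathbb E\hat B)(\partial_i\zeta^\circ).
$$
Both $|\partial_i\zeta|$ and $|\partial_i\mathbb E(\zeta\mid\mathcal F)|$ are $O(T^{-1/2})$. Each of the $O(T^2)$ terms is thus $O(T^{-3/2})$, and $\upsilon_T\to0$.

*Step 3: local alternatives.* Put $d=\sqrt n\,\alpha_0$, so that $|d|=O(T^{1/4})$. The alternative adds
$$
d'\hat C^2d+\sqrt n\,d'\hat C^2R(g_j+g_l)
$$
to $u_j'u_l$. By Lemma 1(a) and (12), the first term is $d'B_Td+o_p(\sqrt T)$. The second is $\sqrt n|d|$ times an odd regular function, so it is $O_p(T^{5/12})$ by Lemma 1(a). ∎

**Proof of Corollary 1.** Let $\mathcal I_0=\{0,\dots,p\}$ and $\mathcal I_1=\{1,\dots,p\}$. Put $q_0=b_{p+1}$ and $q_1=b_p$. Equation (3) is solved by $w_a=1/q_a$, with $Q_a$ block diagonal and equal to $q_a\Omega^{-1}$ on $\mathcal I_a$. The formulas for $B_T$ and $\mu_T$ follow from $(p+1)b_{p+1}-pb_p=b_pb_{p+1}$.

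Let $n_h$ count the pairs $(j,l)\in\mathcal I_a\times\mathcal I_b$ with $j-l=h$. Substitution in (4) shows that block $(j,l)$ of $L_{ab}$ is $q_aq_b(1-\gamma_Tn_{j-l})^{-1}\Omega^{-1}$. Thus
$$
\operatorname{tr}\{L_{ab}F(0)\}=Nq_aq_b\sum_hn_hb_{n_h}.
$$
Put $s=\sum_{j\le p}jb_j$. The last sum equals $2s+(p+1)b_{p+1}$ for $a=b=0$, equals $2s-pb_p$ for $a=b=1$, and equals $2s$ for $a\ne b$. This gives $\sigma_T^2$. Finally, $\mathcal W/N$ converges in probability to a limit greater than one, whereas the critical value divided by $N$ tends to one. ∎

### A.5 Proof of Theorem 4

Let $e^\circ$ be the error process restarted from zero at the beginning of each segment. Its blocks are independent.

(i) At the end of a discarded stretch, the last $p$ values of $e$ differ from those of $e^\circ$ by a vector $v$. This vector depends only on innovations before the segment, and $\mathbb E|v|\le T^C\rho^\ell$. The last $p$ values of $e^\circ$ are a linear image of the last $p$ innovations, under a map with bounded inverse, plus independent terms.

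Given the past, the two laws of these $p$ values are therefore within $CT^C|v|$ in total variation. The next block is a function of these values and of new innovations. Hence the joint laws of the blocks under $e$ and $e^\circ$ are within $O(T^C\rho^\ell)$, which is $O(T^{-q})$ for every $q$.

The law of the blocks of $e^\circ$ is invariant under blockwise sign changes. Since $\ell\ge p$ for large $T$, no $\hat\xi_t$ involves two blocks, so sign changes leave $\hat\Gamma$ unchanged. Under $H_0$, they send $u_j$ to $s_ju_j$. The randomization test thus has level $\nu$ under $e^\circ$, and (i) follows.

For (ii) and (iii), note that under Assumption 2, replacing $e$ by $e^\circ$ within the blocks changes the extended statistics by $O(T^{-q})$ in $L^2$. With the discarded rows of $E$ set to zero, the extensions in Lemma 5 also preserve the behavior under blockwise sign changes.

(ii) Under $e^\circ$ and $H_0$, each $u_j'u_l$ with $j\ne l$ is odd in the innovations of segment $j$. It follows that $\upsilon_T=0$ in Lemma 1(b) for every linear combination of the $u_j'u_l/\sqrt T$. The vector $(u_j'u_l/\sqrt T)_{j<l}$ therefore has the same subsequential limit laws as under Gaussian errors. In the Gaussian case it is tight by the Poincaré inequality, and its law is invariant under sign changes.

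It remains to exclude ties in the limit. For $s\ne\pm\iota_m$, we have $\mathcal W(\iota_m)-\mathcal W(s)=4x'y/m$, where $x$ and $y$ are the sums of the $u_j$ with $s_j=1$ and $s_j=-1$. Under Gaussian errors and given typical residuals, the decomposition in A.3 shows that $x$ and $y$ are independent Gaussian vectors with covariances at least $cI_r$.

Thus $|y|^2\ge cT$ with probability tending to one, and $x'y/\sqrt T$ then has a bounded conditional density. By sign invariance, every limit law gives $2^{m-1}$ distinct values, among which the observed one has a uniform rank. This proves (ii).

(iii) Put $d=\sqrt n(R\kappa_0-r_0)$. For $j\ne l$,
$$
u_j'u_l=d'\hat C^2d+\sqrt n\,d'\hat C^2R(g_j+g_l)+n\,g_j'R'\hat C^2Rg_l.
$$
The first term is typically at least $c|d|^2$. In Case G, parity and the Poincaré inequality show that the other two are $O_p(|d|)$ and $O_p(\sqrt r)$. In Case C, they are $O_p(|d|T^{1/6})$ by Lemma 1(a) and $O_p(\sqrt T)$ by the proof of (ii).

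Since $|d|^2/\sqrt r\to\infty$, all the $u_j'u_l$ are positive with probability tending to one. Only $s=\pm\iota_m$ then maximize $\mathcal W(s)$, and the test rejects.

(iv) By Lemma 7, the variables $\sqrt2\,u_j'u_l/\sigma_T$ with $j<l$ converge to independent $G_{jl}\sim\mathcal N(\sqrt2\Delta/m,1)$. The limit has no ties, so the power converges to that of the sign-change test based on
$$
U(s)=\binom m2^{-1/2}\sum_{j<l}s_js_lG_{jl}.
$$
Here $U(\iota_m)\sim\mathcal N(\Delta\sqrt{1-1/m},1)$.

Let $s$ and $\tilde s$ be independent uniform sign vectors. Given them, $U(s)$ and $U(\tilde s)$ are jointly normal with unit variances. Their means and their correlation tend to zero in probability as $m\to\infty$. By Hoeffding's criterion (Lehmann and Romano, 2005, Theorem 15.2.3), the randomization distribution tends in probability to $\mathcal N(0,1)$. The critical value thus tends to $z_{1-\nu}$, which proves (iv). ∎

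## References

Ayyala, D. N., Park, J., and Roy, A. (2017), "Mean Vector Testing for High-Dimensional Dependent Observations," *Journal of Multivariate Analysis*, 153, 136–155.

Bai, Z. and Saranadasa, H. (1996), "Effect of High Dimension: By an Example of a Two Sample Problem," *Statistica Sinica*, 6, 311–329.

Böttcher, A. and Silbermann, B. (1999), *Introduction to Large Truncated Toeplitz Matrices*, Springer.

Bykhovskaya, A. and Gorin, V. (2022), "Cointegration in Large VARs," *Annals of Statistics*, 50, 1593–1617.

Canay, I. A., Romano, J. P., and Shaikh, A. M. (2017), "Randomization Tests under an Approximate Symmetry Assumption," *Econometrica*, 85, 1013–1030.

Chatterjee, S. (2009), "Fluctuations of Eigenvalues and Second Order Poincaré Inequalities," *Probability Theory and Related Fields*, 143, 1–40.

Gibbons, M. R., Ross, S. A., and Shanken, J. (1989), "A Test of the Efficiency of a Given Portfolio," *Econometrica*, 57, 1121–1152.

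Ingster, Y. I. and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Springer.

Kakwani, N. C. (1967), "The Unbiasedness of Zellner's Seemingly Unrelated Regression Equations Estimators," *Journal of the American Statistical Association*, 62, 141–142.

Lahiry, S. and Tieplova, D. (2026), "Inference in High-Dimensional Time Series Regression Models," arXiv:2611.39476.

Latała, R. (2005), "Some Estimates of Norms of Random Matrices," *Proceedings of the American Mathematical Society*, 133, 1273–1282.

Lehmann, E. L. and Romano, J. P. (2005), *Testing Statistical Hypotheses*, 3rd ed., Springer.

Loubaton, P. and Mestre, X. (2020), "On the Asymptotic Behaviour of the Eigenvalue Distribution of Block Correlation Matrices of High-Dimensional Time Series," arXiv:2004.07226.

Lytova, A. and Pastur, L. (2009), "Central Limit Theorem for Linear Eigenvalue Statistics of Random Matrices with Independent Entries," *Annals of Probability*, 37, 1778–1840.

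Ma, H., Feng, L., Wang, Z., and Bao, J. (2024), "Testing Alpha in High Dimensional Linear Factor Pricing Models with Dependent Observations," arXiv:2401.14052.

Moriya, K. and Noda, A. (2025), "A Note on the Asymptotic Properties of the GLS Estimator in Multivariate Regression with Heteroskedastic and Autocorrelated Errors," arXiv:2503.13950.

Moriya, K. and Noda, A. (2026), "Finite-Sample Properties of Model Specification Tests for Multivariate Dynamic Regression Models," arXiv:2601.21272.

Nagakura, D. (2024), "Cochrane–Orcutt Type Estimator for Multivariate Linear Regression Model with Serially Correlated Errors," SSRN 4951695.

Onatski, A. and Wang, C. (2018), "Alternative Asymptotics for Cointegration Tests in Large VARs," *Econometrica*, 86, 1465–1478.

Pan, G. M. and Zhou, W. (2011), "Central Limit Theorem for Hotelling's $T^2$ Statistic under Large Dimension," *Annals of Applied Probability*, 21, 1860–1910.

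Pastur, L. and Shcherbina, M. (2011), *Eigenvalue Distribution of Large Random Matrices*, American Mathematical Society.

Rothenberg, T. J. (1984), "Approximate Normality of Generalized Least Squares Estimates," *Econometrica*, 52, 811–825.

Rudelson, M. and Vershynin, R. (2015), "Small Ball Probabilities for Linear Images of High-Dimensional Distributions," *International Mathematics Research Notices*, 2015, 9594–9617.
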